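# Sparse Bets in the Orthogonal Gaussian Predictive Model: Minimax Risk, Thinning and Flattening

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the cost of not knowing the means when betting on the first $m$ finishers among $n$ independent Gaussian competitors. The means are unrestricted, the variances are common and known, and the ratio $r$ of future to past variance is fixed. Uniformly in $1\le m\le n/3$, the minimax Kullback–Leibler risk is

$$m\Big\{\frac{\log(n/m)}{1+r}-\frac{1+2r}{2+2r}\log\log(n/m)+O(1)\Big\}.$$

The leading term equals the minimax risk of predictive density estimation for an $m$-sparse mean. To first order, sparsity of the bet is therefore worth exactly as much as sparsity of the parameter. Up to $O(m)$, this term bounds the risk of every bet settled by a stable selection of at most $m$ coordinates. For $m/n\to0$ it is sharp for the best member of any family of $(n/m)^{(1+o(1))m}$ sets of size $m$. In the race with $m/n\to0$, the density $N(X,dI)$ with fixed $d\ge r$ is first order minimax if and only if $d=1+r+r^{-1}$.

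## 1 Introduction and main result

Consider $n$ competitors with past performances $X$ and future performances $Y$. Larger values are better.

**Orthogonal Gaussian Predictive Model**

$$X\sim N(\theta,I)\quad\text{and}\quad Y\sim N(\theta,rI),\quad\text{independent given }\theta\in\mathbb R^n .$$

A *bet* is a measurable map $J$ from $\mathbb R^n$ to a finite set, and $P_\theta^J$ is the law of $J(Y)$. A forecast $q(\cdot|X)$ is a distribution on that set. With $D$ denoting relative entropy, its risk and the minimax risk are

$$\rho_J(\theta,q)=\mathbb E_\theta\, D\big(P^J_\theta\,\|\,q(\cdot|X)\big),\qquad R(J)=\inf_q\sup_{\theta\in\mathbb R^n}\rho_J(\theta,q).$$

Suppose that all wealth is staked on the outcomes, at any fixed positive odds. A gambler who uses the proportions $q$ then falls short of one who knows $\theta$ by exactly $\rho_J(\theta,q)$ in expected log wealth (Kelly 1956).

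Mukherjee (2013, Section 1.3.1) motivates predictive density estimation by the Win, Exacta, Trifecta and Superfecta bets of a Gaussian horse race. These name the first $m=1,2,3,4$ finishers in order. He controls the gambler's shortfall by the predictive risk for the whole vector $Y$. For unrestricted $\theta$, the best guarantee available by that route is $\frac n2\log(1+r^{-1})$ (Liang & Barron 2004).

The predictive risk is much smaller if $\theta$ has at most $s=o(n)$ non-zero coordinates. Its minimax value is then asymptotic to

$$(1+r)^{-1}\,s\log(n/s), \tag{1.1}$$

and the constant for plug-in densities is $r^{-1}$ (Mukherjee 2013, Chapter 4; Mukherjee & Johnstone 2015). Later work gives Bayes and adaptive procedures for sparse means (Gangopadhyay & Mukherjee 2021, Mukherjee & Johnstone 2022, Ročková 2023, Zhai & Ročková 2026).

The Gaussian ranking model goes back to Thurstone (1927) and, for races, to Henery (1981). Baker & McHale (2013) and Metel (2017) adjust Kelly stakes for estimation error. We know of no earlier evaluation of the minimax risk of these bets.

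### 1.1 Our contributions

We find how far the betting guarantee can be improved in the orthogonal model. Expression (1.1) reappears with the number of places in the role of $s$, although nothing is assumed about $\theta$. We also obtain the second order term.

The upper bound comes from *thinning*. The forecaster simulates a plug-in race from which most competitors have been scratched at random. This works for a large class of bets, including the solutions of combinatorial optimization problems. We also find the optimal flattening of a Gaussian density for the race, which is larger than that of the best invariant density.

### 1.2 Description of the main results

**Notation and Preliminaries**

Put

$$\eta=m/n,\qquad L=\log\eta^{-1},\qquad \lambda=\sqrt{2L},\qquad v=r/(1+r).$$

The $N(0,d)$ density is $\phi_d$. We write $\phi=\phi_1$ and $\widetilde\Phi=1-\Phi$, and $Z$ is standard normal. Constants $C$ and $O(\cdot)$ terms depend only on $r$, and in Section 5 also on $d$. The bet $J_m$ lists the labels of the $m$ largest coordinates in order, and $S_m$ is the set of these labels.

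Let $\mathbb R_*=\mathbb R\cup\{*\}$, where $*$ marks a scratched competitor. A *selection rule* $S$ assigns measurably to each $y\in\mathbb R_*^n$ a set of its unscratched coordinates. It is *stable* if scratching a coordinate outside $S(y)$ never changes $S(y)$. This is the stability used for sample compression schemes by Bousquet, Hanneke, Moran & Zhivotovskiy (2020).

Let $T(y)$ be $y$ with all coordinates outside $S(y)$ scratched. A bet is *settled by* $S$ if $J=j\circ T$ on $\mathbb R^n$ for some measurable $j$ on $\mathbb R_*^n$. We use two examples, in which ties are broken by a fixed order.

- Selecting the $m$ largest unscratched coordinates, or all of them if there are fewer, is stable. This rule settles $J_m$ and $S_m$.
- Let $\mathcal F$ be a family of $m$-subsets of $\{1,\dots,n\}$. Let $S_{\mathcal F}(y)$ maximize $\sum_{i\in A}y_i$ over the $A\in\mathcal F$ with no scratched element, and be empty if there is no such $A$. This rule is stable. It remains stable if the sum is replaced by any measurable function of $(A,y_A)$.

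Let $g$ be a finite mixture of normal densities with total weight $\varepsilon\in(0,1]$. Given $X$, let $\widetilde Y$ have independent coordinates, where $\widetilde Y_i$ has density $g(\cdot-X_i)$ on $\mathbb R$ and equals $*$ with probability $1-\varepsilon$. The *thinned forecast* $q[g]$ is the conditional law of $j(T(\widetilde Y))$ given $X$.

**Results**

**Theorem 1.1.** *For each $r\in(0,\infty)$ there is a constant $C$ such that, for all integers $1\le m\le n/3$,*

$$\Big|\,\frac{R(J_m)}{m}-\frac{L}{1+r}+\frac{1+2r}{2+2r}\,\log L\,\Big|\le C .$$

*The same holds for $R(S_m)$.*

The leading term is an upper bound for all stable rules, in every dimension.

**Theorem 1.2.** *Let $J$ be settled by a stable rule $S$ with $\sup_\theta\mathbb E_\theta|S(Y)|\le m$, where $0<m\le n$. With $\varepsilon=\frac12\eta^{1/(1+r)}$,*

$$\sup_{\theta\in\mathbb R^n}\rho_J\big(\theta,q[\varepsilon\phi_r]\big)\le m\Big(\frac{L}{1+r}+1+\log2+\frac1{2r}\Big).$$

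Stability cannot be dropped (Lemma 6.2). The constant is attained by every sufficiently large family, whatever its structure.

**Theorem 1.3.** *Fix $r$. If $m/n\to0$ and the families $\mathcal F$ of $m$-sets satisfy $\log|\mathcal F|\sim mL$, then*

$$R(S_{\mathcal F})\sim(1+r)^{-1}\log|\mathcal F| .$$

For example, let the coordinates be edge weights. The theorem covers the $k!$ perfect matchings of $K_{k,k}$, the $k^{k-2}$ spanning trees of $K_k$, and the $(k-1)!/2$ tours of $K_k$. In each case, forecasting the future optimum has minimax risk asymptotic to $(1+r)^{-1}k\log k$. Forecasting all the weights has minimax risk of order $k^2$.

Finally, let $q_d$ be the law of $J_m$ under the predictive density $N(X,dI)$.

**Theorem 1.4.** *Fix $r$ and $d\ge r$. If $m/n\to0$, then $\sup_\theta\rho_{J_m}(\theta,q_d)\sim\kappa(d)\,mL$, where*

$$\kappa(d)=\begin{cases}1/d&\text{if }d^2\le r(1+d),\\[2pt] (\sqrt{1+d}-\sqrt r)^2/(d-r)&\text{otherwise.}\end{cases}$$

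*Moreover $\kappa(d)\ge(1+r)^{-1}$, with equality if and only if $d=1+r+r^{-1}$.*

| Density | $d$ | $\kappa(d)$ |
|---|---|---|
| Plug-in | $r$ | $r^{-1}$ |
| Best invariant | $1+r$ | $(\sqrt{2+r}-\sqrt r)^2$ |
| Optimally flattened | $1+r+r^{-1}$ | $(1+r)^{-1}$ |

The plug-in loses the same factor $1+r^{-1}$ as in the sparse problem. The best invariant density is minimax for $Y$ but not for the bet. When $r<1/4$ its constant exceeds $1$. For the Win bet in a large field, its maximum risk is then worse than that of equal stakes on all competitors.

### 1.3 Organization of the paper

Section 2 outlines the argument. Section 3 proves the lower bounds in Theorems 1.1 and 1.3. Section 4 proves Theorem 1.2 and the matching upper bounds. Section 5 proves Theorem 1.4. Section 6 treats a forecast based on ranks and the need for stability.

## 2 Proof Overview

The following heuristic explains the constant. Nature gives about $me^{a^2L}$ *contenders* a common lead $\mu$ over the field. The best contenders gain about $a\sqrt r\lambda$ from noise, and the best of the field gain about $\sqrt r\lambda$. A lead of $\mu\approx(1-a)\sqrt r\lambda$ therefore lets the contenders take the places.

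A gambler who knows $\theta$ knows who they are. One who sees only $X$ pays about $\{1-a^2-r(1-a)^2\}L$ more per place. This is largest at $a=v$, where it equals $L/(1+r)$. The resulting prior has many more, and smaller, non-zero means than the least favorable prior for (1.1).

For the upper bound, thinning at rate $\varepsilon$ costs about $\log\varepsilon^{-1}$ for each selected coordinate. In return, a coordinate that looks strong only because of noise in $X$ rarely disturbs the simulation. Stability limits the total cost of these disturbances to order $n\varepsilon^{1+r}$. Balancing the two costs gives the same constant.

We use the following standard facts. For $z\ge0$, with $h=\phi/\widetilde\Phi$,

$$\widetilde\Phi(z)\le\tfrac12e^{-z^2/2},\qquad z\le h(z)\le z+1,\qquad \mathbb E(Z-z)_+\le\phi(z),\qquad \mathbb E(Z-z)_+^2\le\widetilde\Phi(z). \tag{2.1}$$

In particular, $\log\widetilde\Phi(z)=-z^2/2-\log z+O(1)$ as $z\to\infty$. If $M$ is a $\sigma$-Lipschitz function of a standard normal vector, then for all real $t$ (Boucheron, Lugosi & Massart 2013, Theorem 5.5)

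$$\log\mathbb E e^{t(M-\mathbb EM)}\le\sigma^2t^2/2. \tag{2.2}$$

We abbreviate

$$\Gamma=\frac{L}{1+r}-\frac{1+2r}{2+2r}\log L .$$

For $\log3\le L\le L_0(r)$, Theorem 1.1 follows from $R\ge0$ and Theorem 1.2. In its proof we may therefore assume that $L$ exceeds any given constant depending on $r$.

## 3 Bayes risk of 2–point priors

Let $\theta_i=\mu\xi_i$, where the $\xi_i$ are independent Bernoulli$(\pi)$ variables. For a bet $S$ whose outcomes are $m$-sets, let

$$B=\#\{i\in S(Y):\xi_i=0\}$$

count the places taken by the field. Expectations in this section include the prior.

**Lemma 3.1.** *For every such bet,*

$$R(S)\ge(m-\mathbb EB)\Big(\log\frac{1-\pi}{\pi}-\frac{\mu^2}2\Big)-m\log2 .$$

*Proof.* We use the variational argument of Donsker & Varadhan (1975). Given $X$, the $\xi_i$ are independent with success probabilities $\pi_i$, where

$$\pi_i^{-1}=1+\frac{1-\pi}{\pi}\,e^{-\mu X_i+\mu^2/2}.$$

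For each $m$-set $A$, the variable $W_A=\prod_{i\in A}\pi_i^{-\xi_i}/(2-\pi_i)$ has conditional mean $1$ given $X$. Also, $S=S(Y)$ is independent of $X$ given $\theta$. Hence any forecast $q$ satisfies

$$\mathbb E\Big[W_S\,\frac{q(S|X)}{P_\theta^S(S)}\Big]\le\mathbb E\sum_AW_A\,q(A|X)=1 .$$

By Jensen's inequality,

$$\mathbb E\rho_S(\theta,q)\ge\mathbb E\log W_S\ge\mathbb E\sum_{i\in S}\xi_i\log\pi_i^{-1}-m\log2 .$$

On $\{\xi_i=1\}$, the variable $X_i$ has mean $\mu$ given $(\theta,Y)$. So on that event $\mathbb E[\log\pi_i^{-1}\,|\,\theta,Y]\ge\log\frac{1-\pi}\pi-\mu^2/2$. ∎

### 3.1 The race

Let $L$ be large, and define $b,\alpha,\pi,\mu$ by

$$\widetilde\Phi(b)=\eta/L,\qquad\alpha=vb,\qquad\pi=\eta/\widetilde\Phi(\alpha),\qquad\mu=\sqrt r\,(b-\alpha).$$

Then $b^2/2=L+\frac12\log L+O(1)$ and $\log\pi^{-1}=L-\alpha^2/2-\frac12\log L+O(1)$. In particular $\pi\le1/2$. Since $\alpha^2+\mu^2=vb^2$,

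$$\log\frac{1-\pi}\pi-\frac{\mu^2}2=(1-v)L-\frac{1+v}2\log L+O(1)=\Gamma+O(1). \tag{3.1}$$

**Lemma 3.2.** *For this prior and $S=S_m$, we have $\mathbb EB\le Cm/L$.*

*Proof.* Construct the model from independent uniform variables $\omega_j$. Set $\xi_j=1\{\omega_j<\pi\}$. If $\xi_j=1$, set $Y_j/\sqrt r=b-\alpha+\widetilde\Phi^{-1}(\omega_j/\pi)$. Otherwise let $Y_j/\sqrt r$ be an independent standard normal variable.

Fix $i$. Let $\omega$ be the $m$-th smallest of $(\omega_j)_{j\ne i}$, and put $\zeta=\omega/\eta$. Let $W=\widetilde\Phi^{-1}(\omega/\pi)$ if $\omega<\pi$, and $W=-\infty$ otherwise. When $W$ is finite, $m$ other competitors have $Y_j/\sqrt r\ge b-\alpha+W$, and $\zeta=\widetilde\Phi(W)/\widetilde\Phi(\alpha)$. So in all cases

$$P(i\in S,\ \xi_i=0\,|\,\omega)\le\widetilde\Phi(b-\alpha+W).$$

With $k=\lceil4/v^2\rceil$, we claim that

$$\widetilde\Phi(b-\alpha+W)\le\widetilde\Phi(b)\,(1+\zeta^k).$$

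This is clear if $W\ge\alpha$. If $\alpha/2\le W<\alpha$, then (2.1) gives

$$\log\frac{\widetilde\Phi(b-\alpha+W)}{\widetilde\Phi(b)}=\int_{b-\alpha+W}^bh\le2b(\alpha-W)\le\frac4v\int_W^\alpha h=\frac4v\log\zeta .$$

If $W<\alpha/2$, then $\zeta\ge\widetilde\Phi(\alpha/2)/\widetilde\Phi(\alpha)\ge e^{\alpha^2/4}$. Hence $\zeta^k\ge e^{b^2}\ge1/\widetilde\Phi(b)$ for large $b$. This proves the claim.

As $\omega$ has the Beta$(m,n-m)$ distribution,

$$\mathbb E\zeta^k=\eta^{-k}\prod_{j=0}^{k-1}\frac{m+j}{n+j}\le k!\,.$$

Summing over $i$ gives $\mathbb EB\le(1+k!)\,n\widetilde\Phi(b)=(1+k!)\,m/L$. ∎

*Proof of the lower bound in Theorem 1.1.* Lemmas 3.1 and 3.2 and (3.1) give $R(S_m)\ge m(\Gamma-C)$. The data processing inequality gives $R(J_m)\ge R(S_m)$. ∎

### 3.2 Large families

In this subsection $m/n\to0$ and $\log|\mathcal F|\sim mL$.

**Lemma 3.3.** *Let $Z_1,\dots,Z_n$ be independent standard normal variables, and let $A^*$ maximize $\sum_{i\in A}Z_i$ over $\mathcal F$. Then*

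$$\mathbb E\sum_{i\in A^*}(\lambda-Z_i)_+=o(m\lambda).$$

*Proof.* Let $M_{\mathcal F}$ be the maximum, and let $M$ be the sum of the $m$ largest $Z_i$. Taking the largest value in each of $m$ blocks of size $\lfloor n/m\rfloor$ shows that $\mathbb EM\ge(1-o(1))m\lambda$.

Let $E$ be the event that the labels of the $m$ largest $Z_i$ form a member of $\mathcal F$. It is independent of $M$, and $M_{\mathcal F}=M$ on $E$. Write $P(E)=|\mathcal F|/\binom nm=e^{-\beta}$. Then $\beta\le m(L+1)-\log|\mathcal F|=o(mL)$.

The function $M_{\mathcal F}$ is $\sqrt m$-Lipschitz. By Jensen's inequality and (2.2), for $t>0$,

$$t(\mathbb EM-\mathbb EM_{\mathcal F})\le\log\mathbb E\big[e^{t(M_{\mathcal F}-\mathbb EM_{\mathcal F})}\,\big|\,E\big]\le\beta+mt^2/2 .$$

Thus $\mathbb EM_{\mathcal F}\ge\mathbb EM-\sqrt{2m\beta}\ge(1-o(1))m\lambda$. Finally,

$$\sum_{i\in A^*}(\lambda-Z_i)_+\le m\lambda-M_{\mathcal F}+\sum_{i=1}^n(Z_i-\lambda)_+ ,$$

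and the last sum has mean at most $n\phi(\lambda)\le m$. ∎

**Lemma 3.4.** *Fix $a\in(0,1)$ and $\delta>0$. Take $\pi=\eta^{1-a^2}$ and $\mu=\sqrt r(1-a+\delta)\lambda$. For $S=S_{\mathcal F}$ we have $\mathbb EB=o(m)$.*

*Proof.* Put $V_i=Y_i/\sqrt r$. By (2.1),

$$\mathbb E\sum_i\xi_i\big(V_i-(1+\delta)\lambda\big)_+\le n\pi\phi(a\lambda)\le m,\qquad\mathbb E\sum_i(1-\xi_i)(V_i-\lambda)_+\le m .$$

Therefore

$$\mathbb E\sum_{i\in S}V_i\le(1+\delta)m\lambda-\delta\lambda\,\mathbb EB+2m. \tag{3.2}$$

The $V_i$ are i.i.d., have a positive density, and are stochastically larger than $Z$. So $V_i=\psi(Z_i)$, where the $Z_i$ are independent standard normal variables, $\psi$ is increasing, and $\psi(z)\ge z$.

Fix $\tau\in(0,a)$. Choose $\epsilon\in(0,1)$ with $(1-\epsilon)^2>1-a^2+(a-\tau)^2$. For large $L$,

$$P\big(V_i>(1+\delta-\tau)\lambda\big)\ge\pi\widetilde\Phi((a-\tau)\lambda)\ge\widetilde\Phi((1-\epsilon)\lambda).$$

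Hence $\psi(z)\ge(1+\delta-\tau)\lambda$ for $z\ge(1-\epsilon)\lambda$. For smaller $z$ we use $\psi(z)\ge z$. Together these give, for all $z$,

$$\psi(z)\ge(1+\delta-\tau)\lambda-(1+\delta/\epsilon)(\lambda-z)_+ .$$

By the optimality of $S$ and Lemma 3.3,

$$\mathbb E\sum_{i\in S}V_i\ge\mathbb E\sum_{i\in A^*}\psi(Z_i)\ge(1+\delta-\tau-o(1))\,m\lambda .$$

Comparison with (3.2) gives $\limsup\mathbb EB/m\le\tau/\delta$. Let $\tau\downarrow0$. ∎

*Proof of the lower bound in Theorem 1.3.* Lemmas 3.1 and 3.4 with $a=v$ give

$$\liminf\frac{R(S_{\mathcal F})}{mL}\ge1-v^2-r(1-v+\delta)^2 .$$

As $\delta\downarrow0$, the right side tends to $(1+r)^{-1}$. ∎

## 4 Minimax upper bound

Write

$$f=\phi_r,\qquad\bar g=g*\phi,\qquad\ell(y)=\log f(y)-\mathbb E\log g(y-Z).$$

Fix $\theta$ and a selection rule $S$. For $t\in\mathbb R_*^n$ with unscratched set $A$, let

$$F_t(z)=1\{S(t_A,z)=A\},\qquad z\in\mathbb R_*^{A^c}.$$

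With respect to $(\text{Lebesgue}+\delta_*)^{\otimes n}$, the densities of $T(Y)$ and of $T(\widetilde Y)$ given $X$ are

$$\prod_{i\in A}f(t_i-\theta_i)\cdot\mathbb EF_t(Y_{A^c})\qquad\text{and}\qquad\prod_{i\in A}g(t_i-X_i)\cdot\mathbb E\big[F_t(\widetilde Y_{A^c})\,|\,X\big].$$

The variable $T(Y)$ is independent of $X$. So by the data processing inequality, any bet settled by $S$ satisfies

$$\rho_J(\theta,q[g])\le\mathbb E\sum_{i\in S(Y)}\ell(Y_i-\theta_i)+\mathbb E\,\Delta(T(Y)). \tag{4.1}$$

Here, for $t$ with $\mathbb EF_t(Y_{A^c})>0$,

$$\Delta(t)=\log\mathbb EF_t(Y_{A^c})-\mathbb E\log\mathbb E\big[F_t(\widetilde Y_{A^c})\,|\,X\big].$$

### 4.1 Stable rules

**Lemma 4.1.** *If $S$ is stable and $\int g\le1/2$, then $\Delta(t)\le n\,e(g)$, where $e(g)=\int(2\bar g-f)_+$.*

*Proof.* First consider one coordinate. Let $F$ be a function on $\mathbb R_*$ with $0\le F\le F(*)$ and $F(*)>0$. Put $w=1-F/F(*)$, which takes values in $[0,1]$. We have $\log(1-u)\ge-2u$ on $[0,1/2]$ and $-u\ge\log(1-u)$ on $[0,1]$. Therefore

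$$\begin{aligned}\mathbb E\log\mathbb E[F(\widetilde Y_i)|X_i]&=\log F(*)+\mathbb E\log\Big(1-\int w(y)g(y-X_i)\,dy\Big)\\&\ge\log F(*)-2\int w(y)\bar g(y-\theta_i)\,dy\\&\ge\log F(*)-\mathbb Ew(Y_i)-e(g)\\&\ge\log\mathbb EF(Y_i)-e(g).\end{aligned} \tag{4.2}$$

By stability, $F_t$ does not decrease when one of its arguments is scratched. This remains true after any of its other arguments are integrated out.

Now replace the $\widetilde Y_i$, $i\in A^c$, by the $Y_i$, one at a time, in $\mathbb E\log\mathbb E[F_t(\widetilde Y_{A^c})|X]$. At step $i$, fix $(X_j)_{j\ne i}$ and integrate out the other arguments under their current laws. The resulting function of the $i$-th argument does not involve $X_i$ and is largest at $*$. Its value there is at least $2^{-n}\mathbb EF_t(Y_{A^c})>0$. So (4.2) applies, and each of the at most $n$ steps raises the expression by at most $e(g)$. ∎

*Proof of Theorem 1.2.* For $g=\varepsilon\phi_r$ we have $\ell\equiv\log\varepsilon^{-1}+1/(2r)$ and $\bar g=\varepsilon\phi_{1+r}$. Also

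$$\phi_{1+r}(y)/\phi_r(y)\le\exp\big\{y^2/(2r(1+r))\big\}.$$

So $2\bar g(y)>f(y)$ is possible only if $y^2/(2(1+r))>r\log(1/(2\varepsilon))$. By (2.1), this region has $\phi_{1+r}$-mass at most $(2\varepsilon)^r$. Hence $e(g)\le(2\varepsilon)^{1+r}$. Now (4.1) and Lemma 4.1 give

$$\rho_J(\theta,q[\varepsilon\phi_r])\le\mathbb E_\theta|S(Y)|\Big(\log\frac1\varepsilon+\frac1{2r}\Big)+n(2\varepsilon)^{1+r}.$$

Insert $(2\varepsilon)^{1+r}=\eta$. ∎

Since $S_{\mathcal F}$ is stable, this also completes the proof of Theorem 1.3.

### 4.2 The second order term for the race

For $m<n$, let $U_i+\theta_i$ be the $m$-th largest of $(Y_j)_{j\ne i}$. Then $U_i$ is independent of $Y_i$. Almost surely, $i\in S_m(Y)$ if and only if $Y_i-\theta_i>U_i$. Thus

$$\sum_i\mathbb E\int_{U_i}^\infty f=m. \tag{4.3}$$

**Lemma 4.2.** *Let $\int g\le1$, and put $G(u)=-\mathbb E\log\{1-\int_u^\infty g(y-Z)\,dy\}$. Then*

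$$\rho_{J_m}(\theta,q[g])\le\sum_i\mathbb E\Big[\int_{U_i}^\infty\ell f+\Phi(U_i/\sqrt r)\,G(U_i)\Big].$$

*Proof.* The integrals sum to the first term of (4.1). For the second term, let $|A|=m$ and $u=\min_{i\in A}t_i$. Apart from ties, $F_t=1$ exactly when no unscratched coordinate outside $A$ exceeds $u$. Since $\log\mathbb EF_t(Y_{A^c})\le0$, we get

$$\Delta(t)\le\sum_{i\notin A}G(u-\theta_i).$$

At $t=T(Y)$ we have $u-\theta_i=U_i$ for $i\notin A$. Finally, $P(i\notin S_m(Y)\,|\,U_i)=\Phi(U_i/\sqrt r)$. ∎

To reach the second order term we add a second, flatter component to $g$. It makes places taken by the field cheaper to forecast.

*Proof of the upper bound in Theorem 1.1.* Put $w_0=L+\frac12\log L$ and $\gamma=2/\{(1+r)(2+r)\}$. Then $\Gamma=w_0/(1+r)-\log L$. Take

$$g=\varepsilon_1\phi_r+\varepsilon_2\phi_{1+r},\qquad\varepsilon_1=\tfrac14\gamma L\,e^{-w_0/(1+r)},\qquad\varepsilon_2=e^{-2w_0/(2+r)} .$$

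For large $L$ we have $\int g\le1/2$, so $G(u)\le2\int_u^\infty\bar g$. By Lemma 4.2 and (4.3), for every real $K$,

$$\rho_{J_m}(\theta,q[g])\le Km+n\int\big(\ell f+2\bar g-Kf\big)_+ . \tag{4.4}$$

Write $w=y^2/(2r)$. Bounding $g$ below by each of its components in turn gives

$$\ell(y)\le\Gamma+C, \tag{4.5}$$

$$\ell(y)\le\frac{2w_0}{2+r}-\frac w{1+r}+C=\Gamma+\log L-\gamma w_0+\frac{w_0-w}{1+r}+C . \tag{4.6}$$

Since $\bar g=\varepsilon_1\phi_{1+r}+\varepsilon_2\phi_{2+r}$, we also have

$$2\bar g(y)/f(y)\le\tfrac12\gamma L\,e^{(w-w_0)/(1+r)}+2e^{2(w-w_0)/(2+r)} . \tag{4.7}$$

There are three zones.

- If $w\le w_0-(1+r)\log L$, then (4.5) and (4.7) give $\ell+2\bar g/f\le\Gamma+C$.
- If $w_0-(1+r)\log L<w\le w_0$, then (4.6) and (4.7) give $\ell+2\bar g/f\le\Gamma+2\log L-\frac12\gamma L+C$. This is again at most $\Gamma$ plus a constant.
- If $w>w_0$, then (4.5) holds, and by (2.1)

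$$\int_{w>w_0}\bar g=2\varepsilon_1\widetilde\Phi\Big(\sqrt{\tfrac{2rw_0}{1+r}}\Big)+2\varepsilon_2\widetilde\Phi\Big(\sqrt{\tfrac{2rw_0}{2+r}}\Big)\le\frac{CL\,e^{-w_0}}{\sqrt{w_0}}\le C\eta .$$

Take $K=\Gamma+C_1$ with $C_1$ a large enough constant. The integrand in (4.4) vanishes in the first two zones, and its integral over the third is at most $C\eta$. Thus $R(S_m)\le R(J_m)\le m(\Gamma+C)$. ∎

## 5 Optimal flattening for the race

Here we prove Theorem 1.4. Put $c=\sqrt{1+d}-\sqrt r>0$.

**Lemma 5.1.** *For $d\ge r$,*

$$\kappa(d)=\max_{0\le a\le1}\big\{(c+a\sqrt r)^2/d-a^2\big\}.$$

*Also $\kappa(d)\ge(1+r)^{-1}$, with equality exactly at $d=1+r+r^{-1}$.*

*Proof.* The function of $a$ is concave on $\mathbb R$. It increases up to $a=c\sqrt r/(d-r)$, which we read as $\infty$ when $d=r$. This point is at least $1$ exactly when $d^2\le r(1+d)$. In that case the maximum is $1/d$, and $d<1+r$. Otherwise the maximum is

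$$\frac{c^2}{d-r}=\frac1{1+r}+\frac{\big(\sqrt{r(1+d)}-1-r\big)^2}{(1+r)(d-r)} .$$

The last term vanishes exactly at $d=1+r+r^{-1}$. ∎

**Lemma 5.2.** *For $L\ge1$, $\ \sup_\theta\rho_{J_m}(\theta,q_d)\le m\{\kappa(d)L+C\lambda\}$.*

*Proof.* A common shift does not change the finishing order. Hence $q_d=q[g]$ with $g(y)=\phi_d(y+c\lambda)$, and we may use Lemma 4.2. Here

$$\ell(\sqrt rz)=\frac{(c\lambda+\sqrt rz)^2}{2d}-\frac{z^2}2+O(1).$$

The quadratic is increasing for $z\le0$. So by Lemma 5.1, $\ell(\sqrt rz)\le\kappa(d)L+C$ for all $z\le\lambda$. For $z>\lambda$ we have $\ell(\sqrt rz)\le Cz^2$, and $\int_\lambda^\infty z^2\phi(z)\,dz\le C\lambda\eta$. By (4.3), the integrals in Lemma 4.2 therefore contribute at most $m\{\kappa(d)L+C\lambda\}$.

Next, $G(\sqrt rz)=-\mathbb E\log\Phi((s-Z)/\sqrt d)$ with $s=\sqrt rz+c\lambda$. We use

$$-\log\Phi(x)\le2\widetilde\Phi(x)+C(1+x^2)1\{x<0\}.$$

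For $z\ge0$, this and (2.1) give $G(\sqrt rz)\le C\widetilde\Phi(s/\sqrt{1+d})$. The argument $s/\sqrt{1+d}$ is a convex combination of $z$ and $\lambda$. For $z<0$ we have $G(\sqrt rz)\le C(1+z^2)$, so $\Phi(z)G(\sqrt rz)\le C$. In both cases

$$\Phi(z)\,G(\sqrt rz)\le C\{\widetilde\Phi(z)+\widetilde\Phi(\lambda)\}.$$

By (4.3), these terms contribute at most $C\{m+n\widetilde\Phi(\lambda)\}\le2Cm$. ∎

**Lemma 5.3.** *If $m/n\to0$, then $\sup_\theta\rho_{J_m}(\theta,q_d)\ge(\kappa(d)-o(1))\,mL$.*

*Proof.* By data processing it suffices to consider $S=S_m(Y)$ and the induced forecast, which we also call $q_d$. Fix $a\in(0,1)$ and a small $\delta>0$. Use the prior of Lemma 3.4, with $\mathcal F$ the family of all $m$-sets. The average risk is

$$-\mathbb E\log q_d(S|X)-H(S|\theta),$$

where $H$ denotes entropy.

To bound the entropy, compare $P^S_\theta$ with the distribution on $m$-sets proportional to $\prod_{i\in A}\pi^{-\xi_i}$. Its normalizing constant has mean $\binom nm(2-\pi)^m\le e^{m(L+2)}$. Jensen's inequality and Lemma 3.4 give

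$$H(S|\theta)\le m(L+2)-(m-\mathbb EB)(1-a^2)L=(a^2+o(1))\,mL. \tag{5.1}$$

Put $u=(1-\delta)\sqrt{1+d}\,\lambda$. For small $\delta$, the ratio $(u-\mu)/\lambda$ is a positive constant. In the simulated race, either all of the first $m$ finishers exceed $u$, or fewer than $m$ competitors do. Let $p(X)$ be the conditional probability of the second event. Then for every $A$,

$$q_d(A|X)\le\exp\Big\{-\sum_{i\in A}\frac{(u-X_i)_+^2}{2d}\Big\}+p(X). \tag{5.2}$$

All $\theta_i$ are non-negative. So the number of simulated values above $u$ stochastically dominates a binomial variable with mean $\Lambda=n\widetilde\Phi((1-\delta)\lambda)$. For large $L$ we have $\Lambda\ge8mL^2$, and Chernoff's bound gives $\mathbb Ep(X)\le e^{-\Lambda/8}\le e^{-mL^2}$. Hence $p(X)\le e^{-mL^2/2}$ with probability tending to one.

Let $\bar Z=m^{-1}\sum_{i\in S}(X_i-\theta_i)$, which is $N(0,1/m)$. By convexity,

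$$\sum_{i\in S}(u-X_i)_+^2\ge m(u-\mu-\bar Z)_+^2 .$$

So (5.2) shows that, with probability tending to one,

$$-\log q_d(S|X)\ge(1-o(1))\,m(u-\mu)^2/(2d).$$

The left side is non-negative, so the same bound holds for its mean. With (5.1),

$$\liminf\frac{\sup_\theta\rho_{J_m}(\theta,q_d)}{mL}\ge\frac{\{(1-\delta)\sqrt{1+d}-(1-a+\delta)\sqrt r\}^2}{d}-a^2 .$$

Let $\delta\downarrow0$, take the supremum over $a$, and apply Lemma 5.1. ∎

Lemmas 5.1–5.3 prove Theorem 1.4.

## 6 Further insights into minimax forecasts

### 6.1 Betting on past ranks

For the Win bet, a nearly minimax forecast needs neither the variances nor the values of $X$. Let $k_i$ be the rank of $X_i$, with rank $1$ for the largest. Define

$$q_H(i|X)=\frac1{k_iH_n},\qquad H_n=\sum_{k\le n}k^{-1}.$$

**Lemma 6.1.** *For every $r$ and $n\ge3$,*

$$\sup_\theta\rho_{J_1}(\theta,q_H)\le R(J_1)+\log\log n+C .$$

*In particular, $q_H$ is first order minimax for each fixed $r$.*

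*Proof.* The risk is at most $\log(nH_n)$, so we may assume that $n$ is large. Take $g$ as in Section 4.2 with $m=1$, and treat a simulated race with no starters as an extra outcome. Let $q_i$ be the probability that $i$ wins the simulated race. The bound of Section 4.2 applies to these $q_i$, so by Theorem 1.1 their risk is at most $R(J_1)+C$.

Suppose that $X_i\ge X_j$. Exchanging the simulated noises and scratch indicators of $i$ and $j$ turns a win of $j$ into a win of $i$. Hence $q_i\ge q_j$. It follows that $q_i\le1/k_i=H_n\,q_H(i|X)$, so the risk of $q_H$ is larger by at most $\log H_n$. ∎

The comparison with $1/k_i$ is the one used in universal coding of the integers (Wyner 1972, Elias 1975).

### 6.2 The need for stability

**Lemma 6.2.** *For fixed $r<1$ there are bets $S$ that select exactly one coordinate and have $R(S)\sim\log n$.*

*Proof.* Equal stakes give $R(S)\le\log n$ for any such bet. For the example we use parity coding, as in Wyner (1975). Form $s=\lfloor\log_2n\rfloor$ disjoint blocks of $k=\lfloor n/s\rfloor$ coordinates. Let $\chi_j$ be the product of the signs of $Y$ in block $j$. Let $S$ select a coordinate whose label is a one-to-one function of $(\chi_1,\dots,\chi_s)$.

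Let the $\theta_i$ be independent and uniform on $\{\pm\mu\}$, with $\mu^2=(1+r)\log k$. The blocks are independent, so the Bayes risk is $s\{H(\chi_1|X)-H(\chi_1|\theta)\}$.

Because $r<1$, we have $k\widetilde\Phi(\mu/\sqrt r)\to0$ and $k\widetilde\Phi(\mu)\to\infty$. The first limit gives $H(\chi_1|\theta)\to0$. The second gives

$$\mathbb E\big|\mathbb E[\chi_1|X]\big|\le\big(\mathbb E|\tanh(\mu X_1)|\big)^k=\big(1-2\widetilde\Phi(\mu)\big)^k\to0 .$$

Hence $H(\chi_1|X)\to\log2$. ∎

## DISCUSSIONS

A portfolio that is log-optimal under $q$ loses at most $D(P\|q)$ in expected log wealth when $P$ is true (Barron & Cover 1988). Our upper bounds therefore also cover overlapping wagers on the first $m$ places, and sub-fair odds with cash held back. The lower bound shows that this guarantee cannot be improved when all orders of the first $m$ finishers are offered at fair odds.

The results concern large fields and fixed $r$. They assume independent performances with a common known variance. The race in Mukherjee (2013) allows a general covariance matrix. Theorem 1.3 settles a class of correlated races, in which the competitors are the members of $\mathcal F$ and the edge weights are observed. We do not know whether $(1+r)^{-1}$ remains the largest possible constant for the Win bet over all covariance matrices.
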